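\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem*{restated}{Theorem \ref{decorr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\St}{St}

\title{The exploding gradient problem quantified - noisy gradient training of layer-normalized MLPs can take time exponential in width times depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Can exploding gradients be overcome by rescaling them? For two kinds of noisy gradient training, we show that they cannot, and that the cost is exponential in the {\it number of neurons}. We study Gaussian-initialized, bias-free, layer-normalized MLPs of large width $n$ and depth $L\ge C\log n$, with a smooth increasing nonlinearity such as tanh. The task is any balanced binary task whose inputs do not concentrate near subspaces of dimension $n/4$.

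Both algorithms inject Gaussian noise, balanced by the weight decay that preserves the initial weight scale. The first is SGD with gradients normalized per example and per layer. It uses fresh minibatches, noise that dominates the minibatch noise, and constant layer-wise step sizes that are either zero or not exponentially small. The second is Langevin dynamics with any smooth preconditioner of norm at most one. It starts from a small readout, and its inverse temperature is at most the sample size and at most $e^{cL}$. We prove that both stay at chance level on test data for time $e^{cnL}$. On a simple two-cluster task, guessing the weights at random succeeds after $e^{CnL}$ tries, while the same SGD trains a ResNet with small residual blocks in $O(n)$ steps.
\end{abstract}

\section{Introduction}

Gradients that grow exponentially with depth have been blamed for failures of training since Hochreiter (1991). Philipp, Song and Carbonell (2017) showed that this growth survives normalization layers, and that it can be measured in a scale-free way by the `gradient scale coefficient' (GSC). They also raised a basic question. An optimizer is free to rescale each layer's gradient, so is gradient explosion only a numerical matter, or does it signal a hard optimization problem?

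\paragraph{Impact} Their theorem on this question concerns `effective depth'. It assumes that useful updates to a layer are smaller than $1/GSC$, which they support with experiments. This leaves open whether an algorithm that takes large steps can learn, and whether the network can at least learn tasks that need no depth. We ask directly how long it takes to predict better than a coin.

\paragraph{Rate} A limit of $1/GSC$ on the step size suggests a training time of $e^{O(L)}$, and the known lower bounds for deep linear networks are also exponential in depth (Shamir, 2019; Hu et al., 2020). For linear networks, enough width removes the problem. Does width help when the gradient explodes because of the nonlinearity?

\paragraph{Origins} Mean field theory shows that exploding networks decorrelate pairs of inputs at a typical initialization (Poole et al., 2016; Schoenholz et al., 2017). But training is a search for atypical weights. How rare are the weights at which the gradient says anything about the task?

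\paragraph{Solutions} Skip connections reduce gradient growth. How much training time can they save?\\

This paper contributes the following. All lower bounds are for bias-free, layer-normalized MLPs with a smooth increasing nonlinearity, large width $n$, depth $L$ at least logarithmic in $n$, and high-dimensional data, as specified in section \ref{setup}.

\begin{enumerate}
\item We prove that noisy SGD with normalized gradients needs $e^{cnL}$ steps to beat chance on test data. The noise must dominate the minibatch noise and be balanced by weight decay. The constant layer-wise step sizes may range from exponentially small to so large that one step resamples the layer (section \ref{sgdsec}).
\item We prove the same time bound for Langevin dynamics on a finite dataset with any smooth preconditioner of norm at most one, from a small initial readout and at temperatures that are not too low (section \ref{langsec}). On a two-cluster task, random guessing matches both bounds up to the constant in the exponent (section \ref{guesssec}).
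\item We identify the cause. Outside a set of weights of probability $e^{-cnL}$, the normalized gradients of {\it all} layers average to almost zero. The proof rests on a new bound for correlations of order proportional to the width (section \ref{originsec}).
\item We obtain a separation of $O(n)$ versus $e^{cnL}$ steps between a ResNet with small residual blocks and a vanilla network, with the same algorithm, step sizes and data (section \ref{resnetsec}).
\end{enumerate}

Section \ref{related} covers related work, section \ref{conclusion} concludes, and section \ref{discussion} describes what the results do not cover. Proofs are in the appendix.

\section{Exploding gradients defined - the networks and the data}\label{setup}

\subsection{Notation and terminology}

We write $|\cdot|$ for the Euclidean or Frobenius norm and $\Pi$ for the projection that subtracts from a vector the mean of its entries. A block consists of a linear layer, a componentwise nonlinearity $\phi$, and layer normalization without trainable parameters:
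\begin{equation}\label{net}
x_0=x,\qquad z_l=W_lx_{l-1},\qquad x_l=\Phi(z_l):=\frac{\Pi\phi(z_l)}{|\Pi\phi(z_l)|},\qquad f(x)=\ip{v,x_L}.
\end{equation}
Here $W_1$ is $n\times d$ and $W_2,\dots,W_L$ are $n\times n$. We treat the readout $v$ as $W_{L+1}$, and $\theta$ collects all weights. The initialization $\gamma$ makes all weights independent standard Gaussians. Since activations have unit length, this is the usual scaling.

The `normalized gradient' of layer $l$ is $U_l(\theta,x)=\nabla_{W_l}f/|\nabla_{W_l}f|$, with $0/0=0$. If some $\Pi\phi(z_l)$ vanishes, we set $f=0$ and $U_l=0$. The `test error' is $\frac12(1-\E\,y\sign f(x))$.

\subsection{Conditions}

\paragraph{Definition 1.} A nonlinearity $\phi$ is `admissible' if it is not affine and, for some $b$, its derivative is $b$-Lipschitz and satisfies $b^{-1}e^{-bz^2}\le\phi'(z)\le b$.\\

Examples are $\tanh(gz)$ for every gain $g>0$, the logistic sigmoid, erf and softplus. Shifting and positively scaling $\phi$ does not change $\Phi$. So we assume $\E\phi(z)=0$ and $\E\phi(z)^2=1$ for standard Gaussian $z$.

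\paragraph{Definition 2.} A distribution of $(x,y)$ with $|x|=1$ and equally likely labels $y=\pm1$ is `$\sigma$-spread' if, for both labels and every subspace $V$ of dimension at most $n/4$,
\[
\E\big[\operatorname{dist}(x,V)^{-n/4}\,\big|\,y\big]\le\sigma^{-n/4}.
\]

If $d\ge n$, any balanced distribution on the sphere becomes $c\sigma$-spread when we add Gaussian noise of covariance $\sigma^2I/d$, $\sigma\le1$, and renormalize. The task may be very easy. Our running example is the `two-cluster task'
\[
d=n\text{ even},\qquad x=(ye_1+u)/\sqrt2,\qquad u\text{ uniform on the unit sphere of }e_1^\perp.
\]
It is $c$-spread, and it is solved by reading one coordinate. (See section \ref{tools} for both examples.)

\paragraph{Standing assumptions} Throughout, $\phi$ is admissible, the data is $\sigma$-spread, $n\ge C$ and $L\ge C\log(n/\sigma)$. The letters $c,C$ denote positive constants that depend only on $\phi$. There is no upper bound on the depth.

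\subsection{These networks have exploding gradients}

Let $\nu=1-(\E\phi'(z))^2\in(0,1)$. This is the share of the variance of $\phi$ that its best linear fit misses, the `linear approximation error' of Philipp et al. In our setting, their GSC between input and last hidden layer is $|\partial x_L/\partial x|/\sqrt d$.

\begin{proposition}\label{explode}
Under the standing assumptions, $\E_\gamma\,GSC^2\ge\frac12(1+\nu/2)^L$ at every unit input. (See section \ref{p1}.)
\end{proposition}

This is the familiar calculation of Poole et al. (2016). Within the family (\ref{net}), explosion is the price of any admissible nonlinearity.

\section{The impact of exploding gradients - training time is exponential in width times depth}

\subsection{SGD with normalized gradients}\label{sgdsec}

The most direct cure for an exploding gradient is to divide it by its length. For the cross-entropy $\log(1+e^{-yf})$, the normalized descent direction of one example in layer $l$ is $yU_l$. The same holds for any loss with a strictly negative derivative in $yf$. Starting from $\theta\sim\gamma$, each step draws $B$ fresh examples and standard Gaussian arrays $\xi_l$, and sets
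\begin{equation}\label{sgd}
W_l\leftarrow\sqrt{1-\eta_l^2\tau^2}\;W_l+\eta_l\Big(\frac1B\sum_{i=1}^By^iU_l(\theta,x^i)+\tau\xi_l\Big),\qquad 1\le l\le L+1.
\end{equation}
Here $\eta_l$ is the step size and $\tau$ the noise level. The weight decay exactly offsets the variance added by the noise. Per-example normalization followed by Gaussian noise is used in private training (Bu et al., 2023).

\begin{theorem}\label{sgdthm}
Under the standing assumptions, let $\tau^2B\ge CL$, and let each step size be either zero or in the range $e^{-cL}/\tau^2\le\eta_l\le1/\tau$. Then with probability at least $1-e^{-cnL}$, each of the first $e^{cnL}$ iterates of (\ref{sgd}) has test error within $e^{-cL}$ of $\frac12$. (See section \ref{t1}.)
\end{theorem}

The upper limit on $\eta_l$ only ensures that (\ref{sgd}) is defined. The weights are not confined to a neighborhood of their initial values, and lower layers may move as fast as upper ones. With large batches, $\tau$ may be exponentially small in $L$. The bound also {\it grows} with the width, as long as $L\ge C\log(n/\sigma)$.

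\subsection{Langevin dynamics with any preconditioner}\label{langsec}

Next we keep the raw gradient and allow general rescaling. Given $N$ independent training examples with mean cross-entropy $\hat\ell(\theta)$, let $V=\beta\hat\ell+\frac12|\theta|^2$ and consider
\begin{equation}\label{lang}
d\theta_s=(-A\nabla V+\operatorname{div}A)\,ds+\sqrt{2A}\,dw_s .
\end{equation}
Here $w$ is Brownian motion. The preconditioner $A(\theta)$ is smooth and positive definite, and it may depend on the dataset. It can encode layer-wise step sizes, a regularized natural gradient, or a memoryless version of RMSprop (Li et al., 2016). We fix the unit of time by requiring $A\preceq I$. For $\beta=N$, the process samples the Bayesian posterior with prior $\gamma$. Since layer normalization has singular points, we define the process through its Dirichlet form (section \ref{tools}).

\begin{theorem}\label{langthm}
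Under the standing assumptions, let $1\le\beta\le\min(N,e^{cL})$, and start (\ref{lang}) from $\gamma$ conditioned on $|v|\le1/\beta$. Then with probability at least $1-e^{-cnL}$ over the data and the process, the test cross-entropy stays above $\log2-e^{-cL}$ at all times $s\le e^{cnL}$. (See section \ref{t2}.)
\end{theorem}

Enlarging the preconditioner by a factor $e^{O(L)}$, such as a fixed power of the rate in proposition \ref{explode}, shortens the time by at most that factor. For large $n$, this is negligible against $e^{cnL}$.

\subsection{Comparison with random guessing}\label{guesssec}

\begin{proposition}\label{guess}
On the two-cluster task, under the standing assumptions, weights drawn from $\gamma$ have zero test error with probability at least $e^{-CnL}$. Hence, drawing $e^{O(nL)}$ networks and keeping one that fits $O(nL)$ examples gives test error at most $0.01$ with probability at least $0.99$. (See section \ref{p2}.)
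\end{proposition}

So the architecture can solve the task. On it, the algorithms above are no faster than guessing, up to the constant in the exponent.

\section{The origins of the barrier - exploding gradients average to zero}\label{originsec}

We measure how much a network and its gradients reveal about the task by the `signal'
\[
\Gamma(\theta)=|\E\,y\sign f|+|\E\,y\tanh(f/2)|+\sum_{l=1}^{L+1}|\E\,yU_l|,
\]
where the expectations are over the data.

\begin{theorem}\label{plateau}
Under the standing assumptions, $\gamma(\Gamma>e^{-c_1L})\le e^{-c_2nL}$, where $c_1,c_2>0$ depend only on $\phi$. (See section \ref{t3}.)
\end{theorem}

Almost all of weight space is therefore a plateau, on which the normalized gradients of different examples cancel. The proofs of theorems \ref{sgdthm} and \ref{langthm} show that training finds the exceptional set hardly faster than the noise alone would. The nonlinearity is essential. If $\phi$ is the identity, then $\sign f$ is a linear classifier with a uniformly random normal at every depth. On the two-cluster task, it beats chance by a constant with constant probability.

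An analysis of pairs of inputs gives only second moments, and hence an exceptional set of size $e^{-cL}$. To gain the factor $n$ in the exponent, we follow $cn$ inputs at once.

\begin{theorem}\label{decorr}
For admissible $\phi$ and large $n$, propagate $2t\le cn$ pre-activation vectors, $t$ even, each with a tangent direction, through $j$ random blocks. Suppose they start jointly Gaussian with a nondegenerate covariance. Then the order-$t$ correlation of the differences of any bounded observable is at most $(Ce^{-cj}\Delta)^{t/2}$, where $1+\Delta$ is the initial condition number. (See section \ref{t4} for the precise statement.)
\end{theorem}

At infinite width, each block contracts $\Delta$ by a constant factor. At finite width, this contraction stops at a noise floor of order $\sqrt{t/n}$, which is a constant for us. The key step gets past this floor. We show that every nearly orthogonal configuration has a smaller order-$t$ correlation than one fixed configuration of correlated pairs, by a factor exponential in $t$. That configuration lies above the noise floor, so the contraction applies to it again. Alternating these two steps gains a factor $2^{-t/2}$ every constant number of blocks.

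\section{Exploding gradient solutions - an exponential separation from ResNet}\label{resnetsec}

Following the idea of `dilution' of Philipp et al., replace each block by $x_l=x_{l-1}+\frac1{20L}\Phi(W_lx_{l-1})$, where $\Phi=0$ at its singular points.

\begin{proposition}\label{resnet}
On the two-cluster task, run (\ref{sgd}) on this ResNet for $T=\lceil Cn\rceil$ steps with $\tau=1$, all $\eta_l=T^{-1/2}$, and any batch size. At every depth, the result has zero test error with probability at least $0.99$. (See section \ref{p3}.)
\end{proposition}

This is easy to prove, because the ResNet stays close to a linear model. Its interest lies in the comparison. For $B\ge CL$ and $L\ge C\log n$, these settings satisfy theorem \ref{sgdthm}. The same algorithm thus needs $O(n)$ steps on the ResNet and at least $e^{cnL}$ steps on the vanilla network.

\section{Related work}\label{related}

We build on the question and the viewpoint of Philipp et al. (2017). Their theorem bounds effective depth under an assumed limit on update sizes. Ours bound test performance for specific noisy algorithms without such a limit. We normalize after the nonlinearity, whereas their layer-tanh architecture normalizes before it.

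The order/chaos theory is due to Poole et al. (2016) and Schoenholz et al. (2017). Xiao et al. (2020) showed that infinitely wide chaotic networks in the kernel regime fit training data but fail to generalize. Balduzzi et al. (2017) studied the pairwise decorrelation of gradients. Mingard et al. (2025) observed that chaotic networks lose their prior bias with depth and asked for a quantitative rate. Theorem \ref{decorr} gives such a rate at finite width for layer-normalized networks.

The closest technical precedent is Agarwal et al. (2021). They prove that normalized nonlinearities contract the condition number of the infinite-width Gram matrix at a rate governed by $\nu$. Step 1 of our lemma \ref{drift} adapts their calculation. They and Das et al. (2020) derive lower bounds exponential in depth for learning a random network as a {\it target}. In our results, the target is easy and the difficulty lies in the learner.

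Shamir (2019) and Hu et al. (2020) prove slow convergence for narrow deep linear networks. Tsipory et al. (2026) prove convergence of Langevin training for finite-width networks from a lower bound on the tangent kernel. Fitting the training set is compatible with theorem \ref{langthm}, which concerns test data.

Several ideas come from elsewhere. Comparing noisy gradient descent with a label-free process goes back to Abbe and Sandon (2020). Entropic barriers for Langevin dynamics appear in Ben Arous et al. (2020) and Bandeira et al. (2023). Theorem \ref{plateau} resembles the barren plateaus of random quantum circuits (McClean et al., 2018). Lemma \ref{ou} is a discrete Gaussian version of the resolvent perturbation method (Stroock and Varadhan, 1979). Our bounds on smallest eigenvalues use the small-ball method of Koltchinskii and Mendelson (2015). Proposition \ref{guess} is in the spirit of the analysis of random guessing by Buzaglo et al. (2024).

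\section{Conclusion}\label{conclusion}

\paragraph{Summary} In deep layer-normalized MLPs with an admissible nonlinearity and spread data, exploding gradients come with a plateau that covers all but an $e^{-cnL}$ fraction of weight space. The two noisy training methods we studied need time $e^{cnL}$ to leave it, even though they rescale the gradient freely.

\paragraph{Practical recommendations}
\begin{itemize}
\item {\bf Check whether gradients agree across examples.} Normalization repairs their length. It does not stop them from cancelling.
\item {\bf Change the architecture or the initialization first.} In our setting, tuning step sizes leaves the barrier in place, while dilution can remove it.
\end{itemize}

\paragraph{Implications for deep learning research}
\begin{itemize}
\item {\bf Width need not help.} Once the depth is logarithmic in the width, every neuron adds to the exponent of our lower bound.
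\item {\bf Rare weights matter.} Bounds on training time can come from large deviations of the initialization, which pairwise statistics do not capture.
\end{itemize}

\appendix

\section{Further discussion}\label{discussion}

No lower bound can hold for all algorithms, since an algorithm could overwrite the weights with those of proposition \ref{guess}. Our algorithms have the property that, without data, they preserve the initialization distribution. Much stronger weight decay would shrink the weights towards the linear regime and is not covered.

Noise-free SGD, momentum and step size schedules remain open. So do ReLU, SELU, biases and batch normalization. We have not optimized the constants, and the results are not numerical predictions for networks of practical size.

\section{Further terminology, notation and cited results}\label{tools}

We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_p$ for the $L^p$ norm of a random variable. For positive definite $K$, let $\Delta(K)=\lambda_{\max}(K)/\lambda_{\min}(K)-1$. For a function $F$ of a standard Gaussian vector, let $T_\rho F(g)=\E F(\sqrt\rho\,g+\sqrt{1-\rho}\,\xi)$. If $F_j$ is its Hermite component of degree $j$, then $\|T_\rho F\|_2^2=\sum_j\rho^j\|F_j\|_2^2$.

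We use the following published results.

\begin{itemize}
\item[(R1)] {\it Chen, Dafnis and Paouris (2015), theorem 1.} If $G_1,\dots,G_m$ are standard Gaussian vectors that are jointly Gaussian with covariance $\preceq pI$, then $\E\prod_i|F_i(G_i)|\le\prod_i\|F_i\|_p$. For centered $F_i$ with exponential moments, it follows that
\begin{equation}\label{bl}
\E e^{s\sum_iF_i(G_i)}\le\prod_i(\E e^{psF_i})^{1/p},\qquad \Var\sum_iF_i(G_i)\le p\sum_i\Var F_i .
\end{equation}
The second bound is the $s^2$ term of the first.

\item[(R2)] {\it Vershynin (2012), theorem 5.39 and remark 5.40.} Let $X_1,\dots,X_n\in\R^D$ be i.i.d.\ with $\E e^{\ip{w,X}}\le e^{\Lambda|w|^2}$ for all $w$. With probability at least $1-2e^{-u}$,
\[
\Big\|\frac1n\sum_aX_aX_a^T-\E XX^T\Big\|\le C\Lambda\Big(\sqrt{\frac{D+u}n}+\frac{D+u}n\Big).
\]

\item[(R3)] {\it Devroye et al. (1996), chapters 12 and 13.} A class of sets of VC dimension $D$ has at most $(eN/D)^D$ traces on $N\ge D$ points. The probability that the frequency of some set in $n\ge D$ i.i.d.\ points differs from its probability by more than $\epsilon$ is at most $8(en/D)^De^{-n\epsilon^2/32}$. Slabs in $\R^{2m}$ have VC dimension $O(m)$.

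\item[(R4)] {\it Pinelis (1994).} For $B$ independent centered vectors of length at most $M$, $\PP(|\sum_iX_i|>r)\le2e^{-r^2/(2BM^2)}$.

\item[(R5)] {\it Fukushima et al. (2011), sections 2.1, 3.1 and 4.2.} Let $\pi$ be a finite measure whose density is locally bounded above and away from zero, and let $A$ be smooth with $0\prec A\preceq I$. The closure of $\int\ip{\nabla u,A\nabla u}\,d\pi$ on $C_c^\infty$ defines a non-exploding $\pi$-symmetric diffusion. For $\pi\propto e^{-V}$, this is what we mean by (\ref{lang}). The domain of the form contains all bounded, locally Lipschitz functions of finite energy. If such functions converge to $u$ pointwise and in the form norm, then $u$ is quasi-continuous. For quasi-continuous $u$ in the domain, $s\mapsto u(\theta_s)$ is almost surely continuous for almost every starting point, and
\begin{equation}\label{cap}
\int\PP_\theta\Big(\sup_{s\le T}|u(\theta_s)|>\tfrac12\Big)d\pi\le4e\int\big(u^2+T|\nabla u|^2\big)\,d\pi .
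\end{equation}
Inequality (\ref{cap}) is the capacity bound for $\{|u|>\frac12\}$. For an open set with hitting time $S$, the function $\E_\theta e^{-S/T}$ is its equilibrium potential, and its integral is $T$ times the $\frac1T$-capacity.
\end{itemize}

\paragraph{The examples after definition 2} In the two-cluster task, write $u=g/|g|$ with $g$ Gaussian. Then $\operatorname{dist}(x,V)\ge|Pg|/(\sqrt2|g|)$, where $P$ projects onto $(V+\R e_1)^\perp$, of dimension at least $3n/4-1$. The moments of the chi distribution give $\||g|\|_{n/2}\le C\sqrt n$ and $\||Pg|^{-1}\|_{n/2}\le C/\sqrt n$. Cauchy-Schwarz proves the claim. For noisy data, the argument is the same, using that a shift cannot increase the Gaussian measure of a centered ball.

\section{Propositions and proofs}

\subsection{Proposition \ref{explode}}\label{p1}

\begin{proof}
Let $\chi=\E\phi'(z)^2$. If $a_j$ are the Hermite coefficients of $\phi$, then $a_1^2=1-\nu$ and $\chi=\sum_jja_j^2\ge1+\nu$. For a unit tangent $u\perp x$, the vectors $z=Wx$ and $\zeta=Wu$ are independent standard Gaussians. The block maps $u$ to
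\begin{equation}\label{tangent}
\frac{(I-\Phi(z)\Phi(z)^T)\,\Pi(\phi'(z)\odot\zeta)}{|\Pi\phi(z)|},
\end{equation}
which is orthogonal to $\Phi(z)$. So successive blocks multiply the squared length of the tangent by i.i.d.\ factors. These converge in probability to $\chi$ as $n\to\infty$. By Fatou's lemma, their mean exceeds $1+\nu/2$ for large $n$. Now sum over an orthonormal basis of $x^\perp$ and divide by $d$.
\end{proof}

\subsection{Proposition \ref{guess}}\label{p2}

\begin{proof}
Fix $s\in\{\pm1\}^n$ with zero sum, let $w=s/\sqrt n$, and let $M$ be a large constant. Consider the event
\[
\|W_1-Mse_1^T\|\le3\sqrt n,\qquad\|W_l-Msw^T\|\le3\sqrt n\ \ (2\le l\le L),\qquad|v-10s|\le2\sqrt n.
\]
Shifting a symmetric set by $h$ multiplies its Gaussian measure by at least $e^{-|h|^2/2}$. So the event has probability at least $e^{-CnL}$.

We show by induction that $y\ip{w,x_l}\ge\frac12$ on this event, starting from $y\ip{e_1,x}\ge\frac12$. The hypothesis gives $z_l=\mu ys+r$ with $\mu\ge M/2$ and $|r|\le3\sqrt n$. We have $\Pi\phi(\mu ys)=Dys$, where $D=\frac12(\phi(\mu)-\phi(-\mu))$. It suffices to show that $|\phi(z_l)-\phi(\mu ys)|\le D\sqrt n/2$.

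If $\phi$ is unbounded, the left side is at most $3b\sqrt n$, while $D\to\infty$ as $M\to\infty$. If $\phi$ is bounded, it has limits at $\pm\infty$, and $D$ is bounded below. Coordinates with $|r_a|\le\mu/2$ then contribute $o(1)$ each to the squared error as $M\to\infty$. There are at most $36n/\mu^2$ other coordinates, and each contributes $O(1)$. In both cases a large $M$ suffices.

It follows that $yf\ge5\sqrt n-2\sqrt n>0$ for all inputs. Among $J=\lceil6e^{CnL}\rceil$ draws, one has this property with probability at least $1-e^{-6}$. The probability that some draw with error above $0.01$ fits $N$ examples is at most $Je^{-0.01N}$.
\end{proof}

\subsection{Proposition \ref{resnet}}\label{p3}

\begin{proof}
For all weights, $|x_L-x|\le\frac1{20}$. So $U_{L+1}=x_L/|x_L|$ is within $\frac1{10}$ of $x$. Unrolling (\ref{sgd}) gives $v=g+S\bar U$. Here $g$ is a standard Gaussian vector, $S=T^{-1/2}\sum_{j<T}(1-1/T)^{j/2}\ge\sqrt T/2$, and $\bar U$ is a convex combination of the vectors $y^iU_{L+1}$ with deterministic weights at most $2/T$.

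The same combination of the $y^ix^i$ has mean $e_1/\sqrt2$ and mean squared deviation at most $2/T$. Also $\E|g/S|^2\le4n/T$. For large $C$, we get $|v/S-e_1/\sqrt2|\le\frac15$ with probability at least $0.99$. Then every input has $y\ip{v/S,U_{L+1}}\ge\frac12-\frac1{10}-\frac15>0$.
\end{proof}

\section{Theorems and proofs}

Theorems \ref{sgdthm} and \ref{langthm} rely on theorem \ref{plateau}, which relies on theorem \ref{decorr}. Section \ref{t4} uses none of the other theorems.

\subsection{Theorem \ref{sgdthm} - normalizing the gradient does not help}\label{t1}

Over $e^{cnL}$ steps, the path of SGD need not be close in law to a path of pure noise. We compare their occupation times instead. Products of vectors below are componentwise.

\begin{lemma}\label{ou}
Let $\lambda$ be a vector with entries in $[0,1]$, let $\theta_0\sim\gamma$, and let
\[
\theta_{j+1}=\sqrt{1-\lambda}\,\theta_j+\sqrt\lambda\,(\xi_j+\kappa_j).
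\]
Here $\kappa_j$ is drawn from a law that depends only on $\theta_j$, and $\xi_j$ is an independent standard Gaussian. Suppose that at every $\theta$ outside a set $\mathcal S$,
\[
\E\kappa=\sqrt\lambda\,\omega\ \text{ with }|\omega|\le\tfrac18,\qquad\E e^{|\kappa|^2/2}\le1.005 .
\]
Then $\PP(\theta_j\in\mathcal S\text{ for some }j<T)\le2eT\sqrt{\gamma(\mathcal S)}$ for every integer $T\ge2$.
\end{lemma}

\begin{proof}
Set $\kappa=0$ on $\mathcal S$. This does not change the hitting time, and the conditions now hold everywhere. Let $Q$ be the transition operator, and $P$ the one for $\kappa\equiv0$. We claim that in $L^2(\gamma)$,
\begin{equation}\label{rel}
\|(Q-P)h\|_2\le\tfrac12\|(I-P)h\|_2 .
\end{equation}

Put $\tilde h(\theta,\xi)=h(\sqrt{1-\lambda}\,\theta+\sqrt\lambda\,\xi)$ and $R(\theta,\xi)=\E_\kappa e^{\ip{\kappa,\xi}-|\kappa|^2/2}$. Then $(Q-P)h=\E_\xi\tilde h(R-1)$. We have $\E_\xi R=1$ and $\E_\xi\xi R=\E\kappa$. For an independent copy $\kappa'$,
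\[
\E_\xi(R-1)^2=\E e^{\ip{\kappa,\kappa'}}-1\le1.005^2-1<\tfrac1{64}.
\]
Let $g_i=\E_\xi\xi_i\tilde h$, and let $\tilde h_{\ge2}$ be the part of $\tilde h$ of Hermite degree at least two in $\xi$. By Cauchy-Schwarz,
\begin{equation}\label{two}
|(Q-P)h|\le\tfrac18\Big(\sum_i\lambda_ig_i^2\Big)^{1/2}+\tfrac18\big(\E_\xi\tilde h_{\ge2}^2\big)^{1/2}.
\end{equation}

Expand $h=\sum_\alpha\hat h_\alpha\mathrm{He}_\alpha$ in orthonormal Hermite polynomials. Their addition formula is
\[
\widetilde{\mathrm{He}}_\alpha(\theta,\xi)=\sum_{\mu\le\alpha}\sqrt{\PP(Y=\mu)}\;\mathrm{He}_{\alpha-\mu}(\theta)\,\mathrm{He}_\mu(\xi),
\]
where the $Y_i\sim\mathrm{Bin}(\alpha_i,\lambda_i)$ are independent. So $P$ has eigenvalues $p_\alpha=\sqrt{\PP(Y=0)}$. Let $q_\alpha=\PP(Y\ne0)\le2(1-p_\alpha)$.

Two successes require a first success and then another, so $\PP(\sum_iY_i\ge2)\le q_\alpha^2$. Also $\lambda_i\le q_\alpha$ whenever $\alpha_i\ge1$, so $\sum_i\lambda_i\PP(Y=e_i)\le q_\alpha^2$. By orthogonality, each square root in (\ref{two}) has squared $L^2$ norm at most $\sum_\alpha\hat h_\alpha^2q_\alpha^2\le4\|(I-P)h\|_2^2$. This proves (\ref{rel}).

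For $0\le r<1$, we have $\|r(I-P)(I-rP)^{-1}\|\le1$ and
\[
I-rQ=\big[I-r(Q-P)(I-rP)^{-1}\big](I-rP).
\]
By (\ref{rel}), $I-rQ$ is invertible, and its inverse has norm at most $2/(1-r)$. Therefore
\[
\sum_jr^j\,\PP(\theta_j\in\mathcal S)=\ip{1,(I-rQ)^{-1}1_{\mathcal S}}\le\frac{2\sqrt{\gamma(\mathcal S)}}{1-r}.
\]
The equality holds for small $r$ by the Neumann series, and on all of $[0,1)$ because both sides are real analytic there. Take $r=1-1/T$, so that $r^j\ge1/e$ for $j<T$.
\end{proof}

\begin{proof}[Proof of theorem \ref{sgdthm}]
The update (\ref{sgd}) has the form of the lemma, with $\lambda=\eta_l^2\tau^2$ and $\kappa=\frac1{\tau B}\sum_iy^iU_l$ on layer $l$. On layers with $\eta_l=0$, we take $\kappa=\omega=0$. On the others, $\omega=\E yU_l/(\eta_l\tau^2)$.

Let $\mathcal S=\{\Gamma>e^{-c_1L}\}$ and $c\le\min(c_1/2,c_2/8)$. Outside $\mathcal S$, we have $|\E\kappa|\le|\omega|\le e^{-c_1L/2}$. Since $\sum_l|U_l|^2\le L+1$, (R4) gives
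\[
\PP(|\kappa-\E\kappa|>r)\le2\exp\Big(-\frac{r^2\tau^2B}{8(L+1)}\Big).
\]
So both conditions of the lemma hold when $L$ and $\tau^2B/L$ are large. By theorem \ref{plateau}, the chain enters $\mathcal S$ within $T$ steps with probability at most $2eTe^{-c_2nL/2}$. Outside $\mathcal S$, the test error is within $e^{-c_1L}$ of $\frac12$.
\end{proof}

\subsection{Theorem \ref{langthm} - preconditioning does not help}\label{t2}

\begin{proof}
Let $a(\theta)=\E\,y\tanh(f/2)$ and $\epsilon=e^{-c_1L}$. Since $2/(1+e^{-yf})=1+y\tanh(f/2)$, Jensen's inequality shows that the test cross-entropy is at least $\log2-a$. It suffices to show that $a$ stays below $2\epsilon$.

\medskip\noindent{\it The invariant measure.} Let $\pi=2^\beta e^{-\beta\hat\ell}\gamma$. Its density is locally bounded above and below, because $|f|\le|v|$. Since $\beta\le N$, independence and Jensen's inequality give, for each $\theta$,
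\begin{equation}\label{anneal}
\E_{\text{data}}\,2^\beta e^{-\beta\hat\ell}=\big(\E(1+y\tanh(f/2))^{\beta/N}\big)^N\le(1+a)^\beta .
\end{equation}
Let $\gamma_0=\gamma(|v|\le1/\beta)\ge(3\beta\sqrt n)^{-n}$. On this event $|\hat\ell-\log2|\le1/\beta$. So the initial distribution is at most $(e/\gamma_0)\pi$.

\medskip\noindent{\it Regularity of $a$.} Fix $x$. Put $R_1=1+b/|\Pi\phi(z_1)|$ and $R_l=1+b(1+\|W_l\|)/|\Pi\phi(z_l)|$ for $2\le l\le L$. By step 4 of lemma \ref{drift} with one input, $\sqrt n/|\Pi\phi(z_l)|$ has a bounded eighth moment. Hence $\E R_l^4\le C$ conditionally on the lower layers. By the chain rule, $\|\nabla_\theta x_l\|\le b\|\nabla_\theta z_l\|/|\Pi\phi(z_l)|\le L\prod_jR_j$. So
\[
G=|\nabla_\theta f|+2\sum_l\frac{b\|\nabla_\theta z_l\|}{|\Pi\phi(z_l)|}\qquad\text{satisfies}\qquad\E_\gamma G^4\le n^2C^L .
\]
Define $a_r$ by multiplying the integrand of $a$ by $\prod_l\min\{1,(|\Pi\phi(z_l)|/r-1)_+\}$. Each $a_r$ is locally Lipschitz, and $a_r\to a$ pointwise as $r\to0$. The gradients of the integrands converge almost everywhere and are dominated by $G$. As $\pi\le2^\beta\gamma$, the convergence also holds in the form norm. Thus $a$ is quasi-continuous, and $\E_\gamma|\nabla a|^4\le n^2C^L$.

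\medskip\noindent{\it The barrier.} Let $u=(1-|a-2\epsilon|/\epsilon)_+$. By (R5), $a(\theta_s)$ is continuous. If it starts at or below $\epsilon$ and reaches $2\epsilon$, then $u(\theta_s)$ reaches 1. Both $u$ and $\nabla u$ vanish almost everywhere outside $\{\epsilon<a<3\epsilon\}$. On that set, (\ref{anneal}) is at most $e^3$, provided $c\le c_1$.

We apply (\ref{cap}), average over the data, and use Cauchy-Schwarz and theorem \ref{plateau}. The probability that $a(\theta_0)>\epsilon$ is at most $e^{-c_2nL}/\gamma_0$. Altogether,
\[
\PP\Big(\sup_{s\le T}a(\theta_s)\ge2\epsilon\Big)\le C(3\beta\sqrt n)^n\Big(e^{-c_2nL}+T\epsilon^{-2}nC^Le^{-c_2nL/2}\Big).
\]
For $\beta\le e^{cL}$ and $T=e^{cnL}$ with $c$ small, the standing assumptions make this at most $e^{-cnL}$.
\end{proof}

\subsection{Theorem \ref{plateau} - why the signal vanishes}\label{t3}

This proof uses the notation of section \ref{t4}.

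\begin{proof}
Let $t$ be the largest even integer with $2t\le\min(c_0,\frac14)n$. Draw $x^1,\dots,x^t$ from the positive class and $x^{t+1},\dots,x^{2t}$ from the negative class, independently. For any bounded function $F$ of the input,
\begin{equation}\label{expand}
(\E\,yF)^t=2^{-t}\,\E\prod_{i=1}^t\big(F(x^i)-F(x^{t+i})\big).
\end{equation}

Let $K_l$ be the Gram matrix of $x_l^1,\dots,x_l^{2t}$. The $i$th diagonal entry of $K_0^{-1}$ is the inverse squared distance from $x^i$ to the span of the other inputs. As $\Delta(K_0)\le\operatorname{tr}K_0\operatorname{tr}K_0^{-1}$, definition 2 gives $\|\Delta(K_0)\|_{t/2}\le4t^2/\sigma^2$.

Let $\xi$ denote an independent standard Gaussian matrix of the same shape as $W_l$. Given the inputs and the lower layers, the pairs $(W_lx^i_{l-1},\xi x^i_{l-1})$ have configuration $K_{l-1}\otimes I_2$. If we start the chain of section \ref{t4} from these pairs at $l=1$, then $K_j$ is a principal submatrix of $K^{(j)}$. By (\ref{iterate}) and interlacing, $\|\Delta(K_j)\|_{t/2}\le n^2/\sigma^2$ for all $j$.

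Suppose that $F=H_j(W_lx_{l-1},\xi x_{l-1})$, where $H_j$ is built from $W_{l+1},\dots,W_{l+j}$ and from an observable $h$ that depends only on later weights. We condition on the inputs, the lower layers and $h$. Theorem \ref{decorr} and (\ref{expand}) then give
\begin{equation}\label{master}
\|\E\,yF\|_t\le2n\sigma^{-1}2^{-j/(2k)},
\end{equation}
where the norm is over $\theta$ and $\xi$. We apply this in two ways. Let $m=\lceil L/2\rceil$.

\medskip\noindent{\it Outputs and upper layers.} The quantities $\sign f$, $\tanh(f/2)$ and the entries of $U_l$ for $l>m$ are functions of $z_m$ and later weights, with values in $[-1,1]$. So (\ref{master}) applies to each of them, starting from the first layer with $j=m-1$. Each such $U_l$ has at most $n^2$ entries, so passing to $|\E yU_l|$ costs a factor $n$.

\medskip\noindent{\it Lower layers.} Let $l\le m$. We have the identity $U_l=\sqrt{\pi/2}\,\E_\xi[\xi F]$ with $F=\sign\ip{\xi,\nabla_{W_l}f}$. By Bessel's inequality, $|\E yU_l|^2\le\frac\pi2\E_\xi(\E yF)^2$, and so $\||\E yU_l|\|_t\le\sqrt{\pi/2}\,\|\E yF\|_t$.

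Moving $W_l$ in direction $\xi$ moves $z_l$ in direction $\xi x_{l-1}$. By (\ref{tangent}), the map $\Psi$ transports this direction up to a positive factor. So almost surely $F=H_{L-l}(W_lx_{l-1},\xi x_{l-1})$, where $h(Z)$ is the sign of the inner product of $v$ with the second column of $\Psi(Z)$. Thus (\ref{master}) applies with $j=L-l$.

\medskip
In all cases $j\ge L/2-1$. Summing the bounds gives $\|\Gamma\|_t\le CLn^2\sigma^{-1}2^{-L/(4k)}$. Under the standing assumptions, this is at most $e^{-2c_1L}$ for some $c_1>0$. Markov's inequality gives $\gamma(\Gamma>e^{-c_1L})\le e^{-c_1Lt}$, and $t\ge cn$.
\end{proof}

\subsection{Theorem \ref{decorr} - how high-order correlations decay}\label{t4}

A `pair' is a matrix $Z=(z,\zeta)\in\R^{n\times2}$ that holds a pre-activation vector and a tangent. Let $\Psi(Z)$ be the Gram-Schmidt orthonormalization of $(\Pi\phi(z),\Pi(\phi'(z)\odot\zeta))$. A block acts on pairs by $Z\mapsto W\Psi(Z)$.

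A `configuration' is a positive definite $2m\times2m$ matrix $K$ whose diagonal $2\times2$ blocks are the identity. We write $(Z_1,\dots,Z_m)\sim K$ if the rows of this $n\times2m$ matrix are i.i.d.\ $\mathcal N(0,K)$. Let $K^+$ be the Gram matrix of the columns of $\Psi(Z_1),\dots,\Psi(Z_m)$. Given the $Z_i$, their images under a fresh block have configuration $K^+$. This defines a Markov chain $K^{(j)}$ with $K^{(0)}=K$.

Fix a measurable $h:\R^{n\times2}\to[-1,1]$. Define random functions by $H_0=h$ and $H_{j+1}(Z)=H_j(W\Psi(Z))$, with $W$ independent of $H_j$. For $m=2t$ and $(Z_i)\sim K$ independent of $H_j$, let
\[
M_j(K)=\E\prod_{i=1}^t\big(H_j(Z_i)-H_j(Z_{t+i})\big).
\]
Then $M_{j+1}(K)=\E M_j(K^+)$.

\begin{restated}
For admissible $\phi$, there are $c_0>0$ and integers $k,n_0$ such that for all $n\ge n_0$, all even $t\ge2$ with $2t\le c_0n$, and all $h$, $j$ and $K$,
\[
|M_j(K)|\le\big(16\cdot2^{-j/k}\Delta(K)\big)^{t/2}.
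\]
\end{restated}

Let $K_*$ be the configuration in which $Z_{2i-1}$ and $Z_{2i}$ have cross-covariance $\frac12I_2$ in each row, and different such couples are independent. Note that $\Delta(K_*)=2$.

\begin{lemma}\label{extremal}
We have $0\le M_j(K_*)\le1$. If $\Delta(K)\le\frac12$, then $|M_j(K)|\le(4\Delta(K))^{t/2}M_j(K_*)$.
\end{lemma}

\begin{proof}
Condition on $H_j$. Subtract its Gaussian mean, which does not change the differences, and call the result $F$. Let $\St(F)=\sum_{i\ge1}2^{-i}\|F_i\|_2^2\le\frac12$. Under $K_*$, the product splits into $t/2$ independent groups, each with mean
\[
\E(F(Z_1)-F(Z_{t+1}))(F(Z_2)-F(Z_{t+2}))=2\St(F).
\]
So $M_j(K_*)=\E(2\St(F))^{t/2}$.

Now let $\rho=\Delta(K)\le\frac12$. If $\rho=0$, then $K=I$ and $M_j(K)=0$. Otherwise, $\lambda_{\min}\le1\le\lambda_{\max}$ gives $\|K-I\|\le\rho$. So $K'=I+(K-I)/\rho$ satisfies $0\preceq K'\preceq2I$. We can write $Z_i=\sqrt\rho\,G_i+\sqrt{1-\rho}\,\Xi_i$, where the rows of $(G_i)$ have covariance $K'$ and the $\Xi_i$ are independent standard Gaussians.

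Expand the product into $2^t$ terms. Each involves a set $J$ of $t$ distinct indices. By (R1) with $p=2$,
\[
\Big|\E\prod_{i\in J}F(Z_i)\Big|=\Big|\E\prod_{i\in J}T_\rho F(G_i)\Big|\le\|T_\rho F\|_2^t\le(2\rho\St(F))^{t/2}.
\]
The last step uses $\rho^i\le2\rho\,2^{-i}$ for $i\ge1$. Sum the terms and average over $H_j$.
\end{proof}

\begin{lemma}\label{drift}
For every $\epsilon>0$ there is $c_\epsilon>0$ such that the following holds for large $n$, $m\le c_\epsilon n$ and $1\le p\le c_\epsilon n$. For every configuration $K$, the matrix $K^+$ is almost surely a configuration, and
\[
\|\Delta(K^+)\|_p\le\frac{\Delta(K)}{1+\nu}+\epsilon\,(1+\Delta(K)).
\]
\end{lemma}

\begin{proof}
Let $\delta\le1\le\Lambda$ be the extreme eigenvalues of $K$, and let $\rho=1-\delta$. Define $\psi(z,\zeta)=(\phi(z),\phi'(z)\zeta/\sqrt\chi)$ for scalars $z,\zeta$, where $\chi=\E\phi'^2\ge1$. Its two components are centered, orthonormal and sub-Gaussian under the standard Gaussian.

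Applying $\psi$ to each of the $m$ pairs in row $a$ gives i.i.d.\ centered vectors $X_a\in\R^{2m}$. Let $S$ be their empirical covariance, so that
\[
w^TSw=\min_{r\in\R}\frac1n\sum_a(\ip{w,X_a}-r)^2 .
\]
In steps 1 to 4, $w=(w_1,\dots,w_m)$ is a unit vector with $w_i\in\R^2$.

\medskip\noindent{\it Step 1: one row.} Write a row as $\sqrt\rho\,G+\sqrt\delta\,\Xi$, where $\Xi$ is standard and $G$ is independent of it with covariance $(K-\delta I)/\rho$. This covariance has norm $1+(\Lambda-1)/\rho$. (If $\rho=0$, then $G$ is absent.) Split $\ip{w,X}=\mu+e$, where $\mu=\E[\ip{w,X}\mid G]=\sum_iT_\rho\ip{w_i,\psi}(G_i)$.

The linear Hermite component of $\ip{w_i,\psi}$ has squared norm at most $(1-\nu)|w_i|^2$. Hence
\[
\kappa:=\sum_i\|T_\rho\ip{w_i,\psi}\|_2^2\le\rho(1-\nu)+\rho^2\nu=\rho(1-\nu\delta).
\]
Given $G$, the variable $e$ is a sum of independent centered terms $e_i$, so $\E e^2=1-\kappa$. By (\ref{bl}), $\E\mu^2\le\kappa(1+(\Lambda-1)/\rho)$. Therefore
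\[
\E e^2\ge\delta_+:=\delta(1+\nu\rho),\qquad\E\ip{w,X}^2\le\Lambda_+:=1+(\Lambda-1)(1-\nu\delta).
\]
These quantities satisfy $\delta\le\delta_+\le2\delta$, $\Lambda_+\ge(1-\nu)\Lambda$, and
\begin{equation}\label{contract}
\frac{\Lambda_+}{\delta_+}-1=\frac{1-\nu\delta}{1+\nu\rho}\,\Delta(K)\le\frac{\Delta(K)}{1+\nu}.
\end{equation}
Since $\phi'$ is bounded and Lipschitz, resampling $\Xi_i$ changes $\ip{w_i,\psi}$ by at most $C|w_i|\sqrt\delta$ in $L^4$. So $\|e_i\|_4\le C|w_i|\sqrt\delta$. Conditional independence gives $\E e^4\le3(\sum_i\|e_i\|_4^2)^2\le C\delta^2$.

\medskip\noindent{\it Step 2: the largest eigenvalue.} By (\ref{bl}), $\E e^{s\ip{w,X}}\le e^{C\Lambda s^2}$. Also $S\preceq\frac1n\sum_aX_aX_a^T$. So by (R2), the variable $Y_1=\lambda_{\max}(S)/\Lambda_+$ has the following property when $m/n$ is small enough in terms of $\epsilon$:
\begin{equation}\label{tight}
\PP(Y_1>1+\epsilon)\le Ce^{-c'n},\qquad\|Y_1\|_{cn}\le C.
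\end{equation}
Here only $c'$ depends on $\epsilon$. Steps 3 and 4 prove the same two bounds for $Y_2=\delta_+/\lambda_{\min}(S)$.

\medskip\noindent{\it Step 3: the smallest eigenvalue, typical value.} Fix $r\in\R$ and a large constant $R$. Let $D=\ip{w,X}-r$. The event $\{\E[e^4\mid G]>R\delta^2\}$ has probability at most $C/R$, so it contributes at most $C\delta/\sqrt R$ to $\E e^2$. Condition on a value of $G$ outside this event. Then $\E[e^2\mid G]\le\sqrt R\,\delta$, and there are two cases.

If $|\mu-r|\ge R\sqrt\delta/2$, Chebyshev's inequality gives $|D|\ge R\sqrt\delta/4$ with probability at least $\frac12$. So $\E[\min(D^2,R^2\delta)\mid G]\ge R^2\delta/32\ge\E[e^2\mid G]$.

Otherwise, $D^2>R^2\delta$ forces $|e|>R\sqrt\delta/2$ and $|D|\le2|e|$. Truncation at $R^2\delta$ then lowers $\E[D^2\mid G]\ge\E[e^2\mid G]$ by at most $16\delta/R$.

Together, $\E\min(D^2,R^2\delta)\ge\delta_+-C\delta/\sqrt R$. By (R3), if $m/n$ is small, then with probability at least $1-Ce^{-c'n}$ every slab has empirical frequency within $R^{-3}$ of its probability. Integrating over the levels in $[0,R^2\delta]$ gives $\frac1n\sum_aD_a^2\ge\delta_+-C\delta/\sqrt R$ for all $w$ and $r$ at once. Taking $R$ large proves the first bound for $Y_2$.

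\medskip\noindent{\it Step 4: the smallest eigenvalue, tail.} We first show that for all $w$, $r$ and $0<s\le\frac12$,
\begin{equation}\label{ball}
\PP(|\ip{w,X}-r|\le s\sqrt\delta)\le Cs^c .
\end{equation}
Write $w_i=(\alpha_i,\beta_i)$, so that $\ip{w,X}=\sum_i\alpha_i\phi(z_i)+\chi^{-1/2}\sum_i\beta_i\phi'(z_i)\zeta_i$. For a unit vector $u\in\R^m$, let $E_u=\{\sum_iu_i^2z_i^2\le R\}$. By Jensen's inequality, $\E\exp(\sum_iu_i^2z_i^2/4)\le\sqrt2$, so $\PP(E_u^c)\le\sqrt2e^{-R/4}$. On $E_u$, Jensen's inequality also gives
\[
\Big(\sum_iu_i^2\phi'(z_i)^2\Big)^{1/2}\ge\sum_iu_i^2\phi'(z_i)\ge b^{-1}e^{-bR}.
\]

Suppose $|\beta|\ge\sqrt s$, and take $u=\beta/|\beta|$. Condition on everything except the part of $\Xi$ that enters $\zeta$. On $E_u$, the variable $\ip{w,X}$ is then Gaussian with standard deviation at least $c\sqrt{s\delta}\,e^{-bR}$. So the probability in (\ref{ball}) is at most $C\sqrt se^{bR}+\sqrt2e^{-R/4}$.

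Suppose $|\beta|<\sqrt s$, and take $u=\alpha/|\alpha|$. By step 1 and Chebyshev's inequality, the $\beta$-sum is within $s^{1/4}\sqrt\delta$ of its conditional mean given $G$, except with probability $C\sqrt s$. The $\alpha$-sum must then lie in an interval of length $4s^{1/4}\sqrt\delta$ that is determined by $G$. To bound the probability of this, condition on $G$ and on the noise in $z$ orthogonal to $u$. One standard Gaussian coordinate remains. In this coordinate $E_u$ is an interval, on which the $\alpha$-sum has derivative at least $c\sqrt\delta\,e^{-bR}$. So the probability in (\ref{ball}) is at most $C\sqrt s+Cs^{1/4}e^{bR}+\sqrt2e^{-R/4}$.

In both cases, choosing $e^{bR}=s^{-1/8}$ proves (\ref{ball}).

Let $q=Cs^c$ be the bound in (\ref{ball}), with $s$ small enough that $q\le\frac13$. If $\lambda_{\min}(S)\le s^2\delta/2$, then some slab of probability at most $q$ contains at least $n/2$ of the $X_a$. Extend the sample to $N=\lceil1/q\rceil n$ points. By Markov's inequality, with conditional probability at least $\frac12$ this slab contains at most $3n$ of all $N$ points.

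For small $m/n$, (R3) shows that slabs have at most $(8e/q)^{n/4}$ traces on these points. Under a random ordering, a given trace of size at most $3n$ contains half of the first $n$ points with probability at most $2^n(3q)^{n/2}$. By exchangeability,
\[
\PP\big(\lambda_{\min}(S)\le s^2\delta/2\big)\le2\,(8e/q)^{n/4}\,2^n(3q)^{n/2}\le(Cs^c)^{n/4}.
\]
So $S$ is almost surely positive definite. Integrating this tail gives $\|Y_2\|_{cn}\le C$.

\medskip\noindent{\it Step 5: normalization.} We have $K^+=O^TSO$, where $O$ is block diagonal with $O_i^TS_{ii}O_i=I_2$. So $K^+$ is a configuration, and
\[
1+\Delta(K^+)\le\frac{\Lambda_+}{\delta_+}\,Y,\qquad Y=Y_1Y_2\,\frac{\max_i\lambda_{\max}(S_{ii})}{\min_i\lambda_{\min}(S_{ii})}.
\]
Each $S_{ii}$ is an instance of $S$ with $m=1$ and $K=I$, for which $\delta_+=\Lambda_+=1$. By (\ref{tight}), a union bound and H\"older's inequality, $\PP(Y>(1+\epsilon)^4)\le Cne^{-c'n}$ and $\|Y\|_{cn}\le C$. Hence
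\[
\|(Y-1)_+\|_p\le(1+\epsilon)^4-1+\|Y\|_{2p}\,\PP\big(Y>(1+\epsilon)^4\big)^{1/(2p)}=O(\epsilon)
\]
when $p/n$ is small and $n$ is large. By (\ref{contract}), $\Delta(K^+)\le\Delta(K)/(1+\nu)+(Y-1)_+(1+\Delta(K))$. Rescaling $\epsilon$ completes the proof.
\end{proof}

\begin{proof}[Proof of theorem \ref{decorr}]
Choose $\epsilon$ so that $q=\frac1{1+\nu}+\epsilon<1$ and $\epsilon/(1-q)\le\frac1{24}$, and let $c_0=c_\epsilon$. Iterating lemma \ref{drift} gives
\begin{equation}\label{iterate}
\|\Delta(K^{(j)})\|_{t/2}\le q^j\Delta(K)+\tfrac1{24}.
\end{equation}
Choose $k$ with $q^k\le\frac1{24}$. Let $A_j$ be the smallest number such that $|M_j(K)|^{2/t}\le A_j\Delta(K)$ for all $K$. By lemma \ref{extremal} and the trivial bound $|M_j|\le2^t$, we have $A_j\le8$ for all $j$.

Since $M_{j+k}(K)=\E M_j(K^{(k)})$, inequality (\ref{iterate}) gives
\[
|M_{j+k}(K)|^{2/t}\le A_j\,\frac{1+\Delta(K)}{24}.
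\]
If $\Delta(K)\ge\frac12$, the right side is at most $A_j\Delta(K)/8$. For $K=K_*$, it equals $A_j/8$. If $\Delta(K)\le\frac12$, lemma \ref{extremal} then gives
\[
|M_{j+k}(K)|^{2/t}\le4\Delta(K)\,M_{j+k}(K_*)^{2/t}\le A_j\Delta(K)/2 .
\]
So $A_{j+k}\le A_j/2$, and $A_j\le8\cdot2^{-\lfloor j/k\rfloor}\le16\cdot2^{-j/k}$.
\end{proof}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

E. Abbe and C. Sandon. On the universality of deep learning. NeurIPS, 2020.

N. Agarwal, P. Awasthi and S. Kale. A deep conditioning treatment of neural networks. ALT, 2021. arXiv:2002.01523.

D. Balduzzi, M. Frean, L. Leary, J. P. Lewis, K. Ma and B. McWilliams. The shattered gradients problem. ICML, 2017.

A. Bandeira, A. Maillard, R. Nickl and S. Wang. On free energy barriers in Gaussian priors and failure of cold start MCMC for high-dimensional unimodal distributions. {\it Phil. Trans. R. Soc. A}, 2023.

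G. Ben Arous, R. Gheissari and A. Jagannath. Algorithmic thresholds for tensor PCA. {\it Ann. Probab.}, 2020.

Z. Bu, Y.-X. Wang, S. Zha and G. Karypis. Automatic clipping: differentially private deep learning made easier and stronger. NeurIPS, 2023.

G. Buzaglo, I. Harel, M. Shpigel Nacson, A. Brutzkus, N. Srebro and D. Soudry. How uniform random weights induce non-uniform bias. ICML, 2024. arXiv:2402.06323.

W.-K. Chen, N. Dafnis and G. Paouris. Improved H\"older and reverse H\"older inequalities for Gaussian random vectors. {\it Adv. Math.}, 2015. arXiv:1306.2410.

A. Das, S. Gollapudi, R. Kumar and R. Panigrahy. On the learnability of random deep networks. SODA, 2020.

L. Devroye, L. Gy\"orfi and G. Lugosi. {\it A Probabilistic Theory of Pattern Recognition}. Springer, 1996.

M. Fukushima, Y. Oshima and M. Takeda. {\it Dirichlet Forms and Symmetric Markov Processes}, 2nd edition. De Gruyter, 2011.

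S. Hochreiter. Untersuchungen zu dynamischen neuronalen Netzen. Diploma thesis, TU M\"unchen, 1991.

W. Hu, L. Xiao and J. Pennington. Provable benefit of orthogonal initialization in optimizing deep linear networks. ICLR, 2020.

V. Koltchinskii and S. Mendelson. Bounding the smallest singular value of a random matrix without concentration. {\it IMRN}, 2015.

C. Li, C. Chen, D. Carlson and L. Carin. Preconditioned stochastic gradient Langevin dynamics for deep neural networks. AAAI, 2016.

J. McClean, S. Boixo, V. Smelyanskiy, R. Babbush and H. Neven. Barren plateaus in quantum neural network training landscapes. {\it Nat. Commun.}, 2018.

C. Mingard, H. Rees, G. Valle-P\'erez and A. Louis. Deep neural networks have an inbuilt Occam's razor. {\it Nat. Commun.}, 2025. arXiv:2304.06670.

G. Philipp, D. Song and J. Carbonell. The exploding gradient problem demystified - definition, prevalence, impact, origin, tradeoffs, and solutions. arXiv:1712.05577, 2017.

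I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. {\it Ann. Probab.}, 1994.

B. Poole, S. Lahiri, M. Raghu, J. Sohl-Dickstein and S. Ganguli. Exponential expressivity in deep neural networks through transient chaos. NeurIPS, 2016.

S. Schoenholz, J. Gilmer, S. Ganguli and J. Sohl-Dickstein. Deep information propagation. ICLR, 2017.

O. Shamir. Exponential convergence time of gradient descent for one-dimensional deep linear neural networks. COLT, 2019.

D. Stroock and S. R. S. Varadhan. {\it Multidimensional Diffusion Processes}. Springer, 1979.

M. Tsipory, O. Gaash, I. Harel, N. Srebro and D. Soudry. Global convergence in deep networks via the second law of thermodynamics. arXiv:2610.24775, 2026.

R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In {\it Compressed Sensing}. Cambridge University Press, 2012.

L. Xiao, J. Pennington and S. Schoenholz. Disentangling trainability and generalization in deep neural networks. ICML, 2020.

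\endgroup
\end{document}
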